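# GENERIC WELL POSEDNESS IN LINEAR AND CONVEX PROGRAMMING WHEN ONLY THE MATRIX VARIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix proper, lower semicontinuous convex functions $f$ on $\mathbb R^n$ and $g$ on $\mathbb R^m$, and let the $m\times n$ matrix $A$ be the only parameter of the dual pair

$$\mathcal P_A:\ \inf_x\ f(x)+g(Ax),\qquad\qquad \mathcal P_A^D:\ \sup_y\ -f^*(A^ty)-g^*(-y).$$

We prove that, within the closure of the solvable pairs, the ill posed ones lie on countably many Lipschitz hypersurfaces if and only if

$$\dim\partial f(0)+\dim\partial g(0)\le n,\qquad \dim\operatorname{argmin}f+\dim\operatorname{argmin}g\le m .$$

For semi-algebraic data one algebraic hypersurface is enough. The condition remains sufficient when $A$ is confined to any translate of a transitive subspace, such as the Hankel matrices, and no other subspace works for all data. This corrects the theorem of Lucchetti, Radrizzani and Villa on linear programs and extends its estimate of the exceptional set to all formats and cones. Moreover, at almost every well posed matrix whose primal and dual solutions are both nonzero, both problems have quadratic growth, and a small perturbation of size $\delta$ moves the solution by $O(\delta\log(1/\delta))$. The logarithm can be dropped for conic programs, but not in general.

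**Key words:** *well posedness, linear and conic programming, Fenchel duality, genericity*

**Mathematics Subject Classification:** *49K40, 90C05, 90C25, 90C31*

## 1 Introduction

An optimization problem is called well posed when it has exactly one solution and this solution is robust. Robustness has two classical meanings: nearly optimal points should lie near the solution (Tykhonov), and so should the solutions of nearby problems (Hadamard); see [5]. We require both, for a problem and its dual simultaneously. Most natural families contain ill posed members, so one asks how small the set of exceptions is. The answer depends on which data are allowed to move.

Lucchetti, Radrizzani and Villa [12] studied the linear programs

$$\inf\{\langle c,x\rangle: Ax\ge b\},\qquad \sup\{\langle b,y\rangle: A^ty=c,\ y\ge0\}, \tag{1.1}$$

where $m\ge n$, the nonzero vectors $b,c$ are fixed, and only $A$ moves. Let $\mathcal P$ be the closure of the set of solvable instances and $S$ the set of well posed ones. Their main theorem asserts that $S$ is open and dense in $\mathcal P$, and that $\mathcal P\setminus S$ lies on finitely many algebraic surfaces. They showed that this can fail under the additional constraint $x\ge0$, and left open the conditions needed in that format.

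We determine exactly when well posedness is generic for the pair $\mathcal P_A,\mathcal P_A^D$, with arbitrary proper, lower semicontinuous convex $f$ and $g$. The criterion is

$$\dim\partial f(0)+\dim\partial g(0)\le n,\qquad \dim\operatorname{argmin}f+\dim\operatorname{argmin}g\le m, \tag{C}$$

where $\dim\emptyset=-\infty$. It holds, for instance, whenever $0$ is infeasible for both problems. Our results are as follows.

1. If (C) holds, then $\mathcal P\setminus S$ is covered by countably many Lipschitz hypersurfaces, and by one algebraic hypersurface when $f,g$ are semi-algebraic. In particular $S$ is dense in the interior of $\mathcal P$. If (C) fails, then $\mathcal P\setminus S$ contains a nonempty open set (Theorem 5.2).

2. Under (C), the same covering holds inside every affine space $A_0+V$, provided no rank-one matrix is orthogonal to $V$. No other subspace $V$ works for all data (Theorem 5.2). Thus the $m+n-1$ parameters of a Hankel perturbation can replace the $mn$ entries of $A$.

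3. For linear programs in any format, $S$ is open and (C) becomes a count of zeros in $b$ and $c$ (Theorem 6.1). This answers the question left open in [12]. It also shows that the theorem of [12] needs one more hypothesis (Example 6.2).

4. At almost every well posed matrix with both solutions nonzero, both problems have quadratic growth and the solution has modulus of continuity $O(\delta\log(1/\delta))$. This also holds inside $A_0+V$, if $V$ is as in item 2 and is spanned by rank-one matrices (Theorem 7.1). A Lipschitz bound can fail almost everywhere on an open set (Example 7.2). It does hold for conic programs when all entries of $A$ vary (Theorem 7.3).

We turn to earlier work. The model for [12] was the generic uniqueness theorem for matrix games of Bohnenblust, Karlin and Shapley [2]. Beyond polyhedral data, the main genericity theorems let the cost or the right-hand side move. This is the case in Ioffe and Lucchetti [11] for convex programs, in Pataki and Tunçel [15] and Dür, Jargalsaikhan and Still [7] for conic programs, and in Drusvyatskiy, Ioffe and Lewis [6] for semi-algebraic ones. The two kinds of perturbation behave differently: Mignot's theorem [13] makes the solution almost everywhere differentiable with respect to those vectors, whereas Example 7.2 rules this out for the matrix.

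For perturbations of the matrix alone, Daniilidis, Goberna, López and Lucchetti [3] study stability in linear semi-infinite optimization. Schurr, Tits and O'Leary [18] prove generic absence of a duality gap in conic programming, and Tibshirani [19] proves generic uniqueness for the lasso. We know of no earlier result of the type of Theorems 5.2 and 7.1 for arbitrary convex data.

Two of our tools are borrowed. Inequality (2.3) below is the one behind the envelope theorem for saddle points [14]. The covering argument of Lemma 3.1 adapts the one used by Zajíček [20] for monotone operators.

## 2 The Problem and Notations

Throughout, $f:\mathbb R^n\to(-\infty,\infty]$ and $g:\mathbb R^m\to(-\infty,\infty]$ are proper, lower semicontinuous and convex. The space $\mathbb M$ of $m\times n$ matrices carries the Frobenius inner product, so that $\langle H,yx^t\rangle=\langle Hx,y\rangle$. For a nonempty convex set $Q$, we write $\iota_Q$ for its indicator function and $\operatorname{par}Q$ for the linear space parallel to its affine hull. Set

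$$\varphi_A(x)=f(x)+g(Ax),\qquad \psi_A(y)=-f^*(A^ty)-g^*(-y).$$

A *solution* of $A$ is a pair $(x,y)$ with $\varphi_A(x)=\psi_A(y)$. Equivalently,

$$A^ty\in\partial f(x),\qquad -y\in\partial g(Ax). \tag{2.1}$$

The solutions form a set $Z(A)$, and the multifunction $Z$ has closed graph. We call $A$ *solvable* if $Z(A)\ne\emptyset$. In that case $Z(A)=X(A)\times Y(A)$, where $X(A)=\operatorname{argmin}\varphi_A$ and $Y(A)=\operatorname{argmax}\psi_A$, and we denote the common optimal value by $v(A)$.

Adding two Fenchel–Young inequalities gives, for all $A,A',x,y'$,

$$\varphi_A(x)-\psi_{A'}(y')\ge\langle (A'-A)x,y'\rangle. \tag{2.2}$$

Hence, if $(x,y)\in Z(A)$, $(x',y')\in Z(A')$ and $H=A'-A$, then

$$\langle Hx,y'\rangle\le v(A)-v(A')\le\langle Hx',y\rangle. \tag{2.3}$$

**Remark 2.1.** Replacing $(f,g,A)$ by $(g^*(-\,\cdot),f^*,A^t)$ exchanges the two problems and turns a solution $(x,y)$ into $(y,-x)$. It also exchanges the two inequalities in (C). The words "by symmetry" refer to this substitution.

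Genericity will concern $A$ alone, but we ask for stability under more perturbations. The *triple* $(A,p,q)$ is the pair of problems obtained by replacing $f$ with $f+\langle p,\cdot\rangle$ and $g$ with $g(\cdot-q)$. Its objectives are

$$f(x)+\langle p,x\rangle+g(Ax-q),\qquad -f^*(A^ty-p)-g^*(-y)+\langle q,y\rangle,$$

and their difference is the *gap* at $(x,y)$. We write $Z(A,p,q)$ for its solutions and $v(A,p,q)$ for its value. By (2.1),

$$(x,y)\in Z(A+H,p,q)\iff(x,y)\in Z(A,\,p-H^ty,\,q-Hx). \tag{2.4}$$

**Definition 2.2.** The matrix $A$ is *well posed* if:

1. $Z(A)$ consists of one point $(\bar x,\bar y)$;
2. all triples near $(A,0,0)$ are solvable, and their value is continuous at $(A,0,0)$;
3. whenever $(A_k,p_k,q_k)\to(A,0,0)$ and the gap of $(A_k,p_k,q_k)$ at $(x_k,y_k)$ tends to $0$, we have $(x_k,y_k)\to(\bar x,\bar y)$.

These requirements include those of [12, Definition 2.2].

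The parameter ranges over an affine space $\mathcal A=A_0+V$, where $V$ is a linear subspace of $\mathbb M$. We denote by $\mathcal P$ the closure of the set of solvable matrices in $\mathcal A$, and by $S$ the set of well posed matrices in $\mathcal A$. Interiors and Lebesgue measure are taken in $\mathcal A$. A subset of $\mathcal A$ is *thin* if it is covered by countably many graphs of Lipschitz functions defined on hyperplanes of $\mathcal A$. Thin sets are null, of first category and $\sigma$-porous.

**Definition 2.3.** The subspace $V$ is *transitive* if no rank-one matrix is orthogonal to it.

Equivalently, $Vx=\mathbb R^m$ for every $x\ne0$; see [1, 4]. The space $\mathbb M$ is transitive. So is the space of Hankel matrices $(h_{i+j})$, of dimension $m+n-1$. Indeed, it is spanned by the rank-one matrices $(t^{i+j-2})$, $t\in\mathbb R$, and $yx^t$ is orthogonal to all of these only if the product of the polynomials with coefficient vectors $x$ and $y$ is zero.

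By *conic data* we mean $f=\langle c,\cdot\rangle+\iota_L$ and $g=\iota_{b+K}$, where $L,K$ are closed convex cones with dual cones $L^*,K^*$. The two problems are then

$$\inf\{\langle c,x\rangle: Ax-b\in K,\ x\in L\},\qquad \sup\{\langle b,y\rangle: c-A^ty\in L^*,\ y\in K^*\},$$

and the triple $(A,p,q)$ has data $c+p$ and $b+q$. Here $\partial f(0)=c-L^*$ and $\operatorname{argmin}g=b+K$. Moreover $\partial g(0)=-(K^*\cap b^\perp)$ if $-b\in K$, and $\operatorname{argmin}f=L\cap c^\perp$ if $c\in L^*$; otherwise these sets are empty. So (C) reads

$$\begin{aligned}-b\in K&\ \Longrightarrow\ \dim(K^*\cap b^\perp)+\dim L^*\le n,\\ c\in L^*&\ \Longrightarrow\ \dim(L\cap c^\perp)+\dim K\le m.\end{aligned} \tag{2.5}$$

## 3 Properties of $\mathcal P$

In this section we show that, under (C), both problems satisfy a constraint qualification on all of $\mathcal P$ except a thin set. All our thin sets come from the following lemma.

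**Lemma 3.1.** *Let $V$ be transitive, let $E\subset\mathcal A$, and attach a label $\theta_A\in\mathbb R^k$ to each $A\in E$. Let $N:\mathbb R^k\times\mathbb R^k\to\mathbb M$ be continuous. Suppose that, for all $A,A'\in E$, the matrix $N(\theta_A,\theta_A)$ has rank one and*

$$\langle A'-A,\,N(\theta_A,\theta_{A'})\rangle\ge0.$$

*Then $E$ is thin.*

*Proof.* Let $\pi$ be the orthogonal projection onto $V$. For each label $\theta$, transitivity gives $M=\pi N(\theta,\theta)\neq0$. Choose an open neighborhood $U$ of $\theta$ such that $|\pi N-M|\le|M|/2$ on $U\times U$. Countably many such neighborhoods cover the labels, so we may assume that all labels lie in $U$.

Let $A,A'\in E$ and $H=A'-A\in V$. The hypothesis gives $\langle H,M\rangle\ge-|H||M|/2$. Exchanging $A$ and $A'$, we get $|\langle H,M\rangle|\le|H||M|/2$. Thus the component of $H$ along $M$ has norm at most $1/\sqrt3$ times that of its component in $V\cap M^\perp$. So $E$ is the graph of a Lipschitz function on a subset of a hyperplane, and this function extends to the whole hyperplane. □

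**Lemma 3.2.** *Let $V$ be transitive, and let $U\subset\mathbb R^n$ and $W\subset\mathbb R^m$ be subspaces with $\dim U+\dim W\le m$. The matrices $A\in\mathcal A$ such that $Ax\in W$ for some nonzero $x\in U$ form a thin set.*

*Proof.* For such a matrix $\dim(AU+W)<m$, so some $y\ne0$ is orthogonal to $AU+W$. Label $A$ by $(x,y)$. If $A'$ has label $(x',y')$, then $A'x'\in W$ and $Ax'\in AU$. Hence $\langle A'-A,y(x')^t\rangle=0$, and Lemma 3.1 applies. □

A *primal obstruction* for $A$ is a unit vector $\eta\in\mathbb R^m$ such that

$$\langle Ax,\eta\rangle\le\langle w,\eta\rangle\qquad\text{for all }x\in\operatorname{dom}f,\ w\in\operatorname{dom}g. \tag{3.1}$$

By separation, there is none exactly when $0\in\operatorname{int}(\operatorname{dom}g-A\operatorname{dom}f)$. *Dual obstructions* are defined by symmetry. Let $\Omega\subset\mathbb M$ be the set of matrices with no obstruction of either kind. It is open, by compactness of the unit spheres. Every matrix in $\Omega$ is solvable, by Fenchel's duality theorem [17, Corollary 31.2.1].

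**Theorem 3.3.** *If $V$ is transitive and (C) holds, then $\mathcal P\setminus\Omega$ is thin.*

*Proof.* By symmetry it is enough to treat the matrices $A\in\mathcal P$ with a primal obstruction $\eta$. For each of them, choose solvable matrices $A_k\to A$ and points $x_k\in X(A_k)$. We divide these matrices into two classes.

*Case 1: all $x_k$ are nonzero.* Passing to a subsequence, let $x_k/|x_k|\to d$, and label $A$ by $(\eta,d)$. Let $A'$ be another matrix in this class, with sequences $A_k'$, $x_k'$ and label $(\eta',d')$. Since $x_k'\in\operatorname{dom}f$ and $A_k'x_k'\in\operatorname{dom}g$, inequality (3.1) gives

$$\langle Ax_k',\eta\rangle\le\langle A_k'x_k',\eta\rangle .$$

Dividing by $|x_k'|$ and taking limits, we obtain $\langle A'-A,\eta (d')^t\rangle\ge0$. By Lemma 3.1 this class is thin.

*Case 2: some $x_k$ is zero.* By (2.1), the sets $\partial f(0)$ and $\partial g(0)$ are nonempty. Taking $w=0$ in (3.1) shows that $\partial f(0)+A^t\eta\subset\partial f(0)$. Taking $x=0$ shows that $\partial g(0)-\eta\subset\partial g(0)$. Therefore

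$$\eta\in\operatorname{par}\partial g(0),\qquad A^t\eta\in\operatorname{par}\partial f(0).$$

This class is thin by the first inequality in (C) and by Lemma 3.2, applied to the transposed matrices. □

**Remark 3.4.** For conic data, $\partial f(0)$ and $\partial g(0)$ are nonempty as soon as $0$ is feasible. The proof then works with feasible points $x_k$ in place of optimal ones. So for conic data Theorem 3.3, and with it Theorem 5.2(ii), also holds when $\mathcal P$ is defined as the closure of the set where both problems are feasible.

## 4 Generic Uniqueness

We begin with a statement that needs no condition on $f$ and $g$.

**Theorem 4.1.** *Let $V$ be transitive. Outside a thin set, every solvable $A\in\mathcal A$ has the following properties:*

1. *if $Y(A)\ne\{0\}$, then $X(A)$ is a singleton;*
2. *if $X(A)\ne\{0\}$, then $Y(A)$ is a singleton.*

*Proof.* Label each matrix violating the first property by $(x_1,x_2,y)$, where $x_1\ne x_2$ belong to $X(A)$ and $0\ne y\in Y(A)$. Given two such matrices, apply (2.3) to $(x_1,y)\in Z(A)$ and $(x_2',y')\in Z(A')$. This gives

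$$\langle A'-A,\ y(x_2')^t-y'x_1^t\rangle\ge0 .$$

When the two labels coincide, the second factor is $y(x_2-x_1)^t$, which has rank one. So Lemma 3.1 applies. The second property follows by symmetry. □

The role of (C) is to control the remaining cases $X(A)=\{0\}$ and $Y(A)=\{0\}$. Observe that, by (2.1),

$$(x,0)\in Z(A)\iff x\in\operatorname{argmin}f\ \text{ and }\ Ax\in\operatorname{argmin}g. \tag{4.1}$$

**Theorem 4.2.** *If $V$ is transitive and (C) holds, the matrices in $\mathcal A$ with more than one solution form a thin set. If (C) fails, there is a nonempty open subset of $\mathbb M$ in which every matrix has infinitely many solutions.*

*Proof.* Put $Q_1=\operatorname{argmin}f$ and $Q_2=\operatorname{argmin}g$. When these are nonempty, put $U=\operatorname{par}Q_1$ and $W=\operatorname{par}Q_2$.

*Step 1.* Assume (C). By Theorem 4.1 and symmetry, we need only consider matrices with $Y(A)=\{0\}$ and two distinct points $x_1,x_2\in X(A)$. By (4.1), $x_1-x_2\in U$ and $A(x_1-x_2)\in W$. These matrices form a thin set by Lemma 3.2.

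*Step 2.* Assume that (C) fails. By symmetry we may suppose that $\dim U+\dim W>m$. Then $\dim U\ge1$, so we can choose a nonzero $x_0\in\operatorname{ri}Q_1$. Choose also $w_0\in\operatorname{ri}Q_2$. Since $\dim(U\cap x_0^\perp)\ge m-\dim W$, there is a matrix $A$ with

$$Ax_0=w_0,\qquad A(U\cap x_0^\perp)+W=\mathbb R^m .$$

For $A'$ near $A$, the map $T:U\times W\to\mathbb R^m$ given by $T(u,w)=A'u-w$ is onto, with a uniformly bounded right inverse. Hence the equation $T(u,w)=(A-A')x_0$ has a small solution. The point $x=x_0+u$ then lies in $\operatorname{ri}Q_1$, and $A'x=w_0+w$ lies in $\operatorname{ri}Q_2$.

By counting dimensions, $\ker T$ contains some $(u_1,w_1)\ne0$, and necessarily $u_1\ne0$. By (4.1), $(x+tu_1,0)\in Z(A')$ for all small $t$. □

## 5 Well Posedness and the Main Theorem

For the programs (1.1), it is shown in [12] that uniqueness for both problems implies well posedness. Convexity alone is enough for this.

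**Theorem 5.1.** *A matrix $A$ is well posed if and only if $Z(A)$ is a singleton. In that case $A\in\Omega$.*

*Proof.* Let $Z(A)=\{\bar z\}$, with $\bar z=(\bar x,\bar y)$.

*Step 1: solvability.* We have

$$\psi_A(y)=\inf\{f(x)+g(w)+\langle w-Ax,y\rangle: x\in\operatorname{dom}f,\ w\in\operatorname{dom}g\}.$$

A primal obstruction $\eta$ would therefore give $\psi_A(\bar y+\eta)\ge\psi_A(\bar y)$, contradicting uniqueness. By symmetry there is no dual obstruction either, so $A\in\Omega$. The triples having an obstruction form a closed set, again by compactness of the spheres. Hence all triples near $(A,0,0)$ are solvable.

*Step 2: approximate solutions.* Let $(A_k,p_k,q_k)$ and $z_k=(x_k,y_k)$ be as in item 3 of Definition 2.2, with gaps $\gamma_k\to0$. Consider the lower semicontinuous convex function

$$\Phi(x,y,u,w)=f(x)+g(w)+f^*(u)+g^*(-y)$$

and the points

$$\bar\zeta=(\bar x,\bar y,A^t\bar y,A\bar x),\qquad \zeta_k=(x_k,y_k,A_k^ty_k-p_k,A_kx_k-q_k).$$

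Then $\Phi(\bar\zeta)=0$ and $\Phi(\zeta_k)=\gamma_k-\langle p_k,x_k\rangle+\langle q_k,y_k\rangle$.

Suppose that $|z_k-\bar z|\ge\varepsilon>0$ along a subsequence, and put $t_k=\varepsilon/|z_k-\bar z|\le1$. The sequence $t_kz_k$ is bounded, so $t_k\Phi(\zeta_k)\to0$. For the same reason, a subsequence of $(1-t_k)\bar\zeta+t_k\zeta_k$ converges to a point of the form $(x,y,A^ty,Ax)$, with $|(x,y)-\bar z|=\varepsilon$. Convexity and lower semicontinuity give $\Phi\le0$ at this point. So $(x,y)\in Z(A)$, a contradiction.

*Step 3: values.* By Step 2, the solutions of triples tending to $(A,0,0)$ converge to $\bar z$. Lower semicontinuity of the primal objective then gives $\liminf v(A_k,p_k,q_k)\ge v(A)$. Upper semicontinuity of the dual objective gives $\limsup v(A_k,p_k,q_k)\le v(A)$. □

We can now prove the main result.

**Theorem 5.2.** *Let $V$ be transitive. The following are equivalent:*

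*(i) condition (C) holds;*

*(ii) for every translate $\mathcal A$ of $V$, the set $\mathcal P\setminus S$ is thin;*

*(iii) for every translate $\mathcal A$ of $V$, the set $\mathcal P\setminus S$ has empty interior.*

*When these hold, $\operatorname{cl}S=\operatorname{cl}\operatorname{int}\mathcal P$. If in addition $f$ and $g$ are semi-algebraic, then $\mathcal P\setminus S$ is contained in the zero set of a nonzero polynomial on $\mathcal A$.*

*If instead $V$ is not transitive, there are polyhedral $f,g$ satisfying (C) such that, for $\mathcal A=V$, we have $\mathcal P=V$ and $S=\emptyset$.*

*Proof.* By Theorem 5.1, a matrix in $\mathcal P\setminus S$ either lies outside $\Omega$ or has several solutions. So (i) implies (ii), by Theorems 3.3 and 4.2. Clearly (ii) implies (iii). If (i) fails, any translate meeting the open set of Theorem 4.2 violates (iii).

We have $S\subset\Omega\cap\mathcal A\subset\operatorname{int}\mathcal P$, and (iii) makes $S$ dense in $\operatorname{int}\mathcal P$. If $f,g$ are semi-algebraic, so is $\mathcal P\setminus S$, by Theorem 5.1 and the Tarski–Seidenberg theorem. A semi-algebraic set with empty interior lies in the zero set of a nonzero polynomial.

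Finally, let $y_0x_0^t$ be a rank-one matrix orthogonal to $V$. Take $f=\iota_{[x_0,2x_0]}$ and $g=-\langle y_0,\cdot\rangle$. The sets $\partial f(0)$ and $\operatorname{argmin}g$ are empty, so (C) holds. However, $Z(A)=[x_0,2x_0]\times\{y_0\}$ for every $A\in V$. □

Without semi-algebraicity, infinitely many hypersurfaces may be needed, and $S$ need not be open.

**Example 5.3.** Let $m=1$, $n=2$, $V=\mathbb M$ and $g(w)=w$. Let $f$ be the indicator of the Minkowski sum $\sum_k2^{-k}[-e_k,e_k]$, where $(e_k)$ is dense in the unit circle. Condition (C) holds and every matrix is solvable. Each matrix orthogonal to some $e_k$ has several solutions. So $\mathcal P\setminus S$ contains a dense union of lines.

## 6 Linear Programs

Consider a linear program with $m_0$ equality constraints and $n_0$ free variables. It corresponds to the conic data

$$K=\{0\}^{m_0}\times\mathbb R_+^{m-m_0},\qquad L=\mathbb R^{n_0}\times\mathbb R_+^{n-n_0}.$$

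If $-b\in K$, the dimension of $K^*\cap b^\perp$ is the number of zero entries of $b$. The analogous statement holds for $c$. So (2.5) becomes:

> **(L)** If $x=0$ is primal feasible, then $b$ has at most $n_0$ zero entries. If $y=0$ is dual feasible, then $c$ has at most $m_0$ zero entries.

**Theorem 6.1.** *For a linear program as above and a transitive $V$, the following hold.*

1. *The set $S$ is open in $\mathcal A$.*
2. *The set $\mathcal P\setminus S$ lies in an algebraic hypersurface of $\mathcal A$, for every translate $\mathcal A$ of $V$, if and only if (L) holds.*
3. *For the programs (1.1) with $m\ge n$, $c\ne0$ and $V=\mathbb M$, the set $S$ is dense in $\mathcal P$ if and only if $b$ has a positive entry or at most $n$ zero entries.*

*Proof.* Let $A\in S$. By the Goldman–Tucker theorem [9], a solvable linear program has a strictly complementary solution, which here must be $(\bar x,\bar y)$. Let $I$ consist of the equality rows and the rows with $\bar y_i>0$. Let $J$ consist of the free variables and those with $\bar x_j>0$. The primal constraints outside $I$ and the dual constraints outside $J$ hold strictly.

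A nonzero vector in the kernel of the submatrix $A_{IJ}$, or of its transpose, would give a second solution. So $A_{IJ}$ is square and invertible (possibly empty). For $A'$ near $A$, solve $A'_{IJ}x_J=b_I$ and $(A'_{IJ})^ty_I=c_J$, and set the other coordinates to zero. This gives a strictly complementary solution of $A'$, and complementary slackness shows that it is the only solution. Together with Theorem 5.1, this proves item 1.

Item 2 follows from Theorem 5.2.

In item 3 the stated condition is (L), so it is necessary by Theorem 4.2. For sufficiency, by Theorem 5.2 it is enough to approximate any solvable $A$ by interior points of $\mathcal P$. Let $(x,y)\in Z(A)$, and let $\mathcal F$ be the set of primal feasible matrices. If $b\le0$, then $\mathcal F=\mathbb M$. Otherwise $x\ne0$, and $x$ is strictly feasible for $A+\varepsilon\mathbf 1x^t$ for every $\varepsilon>0$. In both cases there are matrices $A_1\in\operatorname{int}\mathcal F$ of rank $n$ arbitrarily near $A$.

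Choose $y'$ near $y$ with all entries positive. Then $A_1^ty'$ is near $c\ne0$, so some invertible $G$ near the identity satisfies $G^tA_1^ty'=c$. Right multiplication by $G$ preserves $\mathcal F$, hence $A_1G\in\operatorname{int}\mathcal F$. Also $A_1G$ has rank $n$ and a strictly positive dual feasible point, so all nearby matrices are dual feasible. Thus $A_1G\in\operatorname{int}\mathcal P$. □

The condition in item 3 does not appear in the main theorem of [12], although Lemma 3.1 of that paper assumes that $b$ has a positive entry. The next example shows that it cannot be omitted.

**Example 6.2.** In (1.1) take $n=1$, $m=3$, $c=1$ and $b=(0,0,-1)$. Whenever $A$ has positive entries, the primal solution is $x=0$. The dual solutions form the segment $\{y\ge0: a_1y_1+a_2y_2=1,\ y_3=0\}$.

In other formats, $\operatorname{cl}\operatorname{int}\mathcal P$ cannot always be replaced by $\mathcal P$ in Theorem 5.2.

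**Example 6.3.** Let $K=L=\mathbb R^2_+$, $b=(1,0)$, $c=(-1,0)$ and $V=\mathbb M$. Condition (L) holds. By weak duality, any feasible pair has $x_1=y_1=0$. Feasibility then forces $x_2,y_2>0$ and $a_{22}=0$. So $\mathcal P$ lies in a hyperplane, and $S=\emptyset$ because $S$ is open. Yet the matrix with rows $(0,1)$ and $(-1,0)$ is solvable.

## 7 Rates of Convergence

We now quantify item 3 of Definition 2.2. Condition (C) is not needed in this section. For $A\in S$, we denote the solution by $(\bar x,\bar y)$.

**Theorem 7.1.** *Let $V$ be transitive and spanned by rank-one matrices. For almost every $A\in S$ there are $\mu,C,\delta_0>0$ such that:*

*(a) if $\bar y\ne0$, then $\varphi_A(x)\ge v(A)+\mu|x-\bar x|^2$ for $x$ near $\bar x$;*

*(b) if $\bar x\ne0$, then $\psi_A(y)\le v(A)-\mu|y-\bar y|^2$ for $y$ near $\bar y$;*

*(c) if $\bar x\neq0$ and $\bar y\ne0$, then*

$$|(x,y)-(\bar x,\bar y)|\le C\delta\log(1/\delta) \tag{7.1}$$

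*whenever $H\in\mathbb M$, $0<\delta\le\delta_0$, $|H|+|p|+|q|\le\delta$ and $(x,y)\in Z(A+H,p,q)$.*

*Proof. Step 1: one direction.* Fix a rank-one matrix $R=rs^t\in V$. For $j\in\mathbb N$, let $G_j$ be the set of $A\in S$ with the following property: for every $|t|\le1/j$ there is $(x',y')\in Z(A+tR)$, of norm at most $j$, such that

$$|\langle Rx',\bar y\rangle-\langle R\bar x,y'\rangle|\le j|t|. \tag{7.2}$$

We claim that the set

$$B=\{A\in S:\langle r,\bar y\rangle\ne0\}\setminus\bigcup_jG_j$$

is null.

First, $B$ is Borel. Indeed, $Z$ has closed graph, so the solvable matrices form a $\sigma$-compact set, and so do the matrices with several solutions. Hence $S$ is Borel. The solution is continuous on $S$, and each $G_j$ is closed in $S$.

Now let $A\in B$. By well posedness, on an open interval around $0$ we can make a bounded selection $(x(t),y(t))\in Z(A+tR)$ such that $\beta(t)=\langle r,y(t)\rangle$ is nonzero and has constant sign. Put $\alpha(t)=\langle s,x(t)\rangle$. Inequality (2.3) says that

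$$(t'-t)\big(\alpha(t')\beta(t)-\alpha(t)\beta(t')\big)\ge0 .$$

Thus $\alpha/\beta$ is nondecreasing, and so it is differentiable almost everywhere. At a point $t$ of differentiability,

$$\alpha(t')\beta(t)-\alpha(t)\beta(t')=O(|t'-t|),$$

and therefore $A+tR\notin B$. It follows that $B$ meets every line parallel to $R$ in a null set. Fubini's theorem proves the claim.

*Step 2: quadratic growth.* Let $A\in G_j$ and $\beta=\langle r,\bar y\rangle\ne0$. Given $x$ near $\bar x$, put $t=\beta\langle s,x-\bar x\rangle/(4j)$ and take $(x',y')$ as in (7.2). By (2.2), (2.3) and (7.2),

$$\varphi_A(x)-v(A)\ge t\langle Rx,y'\rangle-t\langle Rx',\bar y\rangle\ge t\langle s,x-\bar x\rangle\langle r,y'\rangle-jt^2 .$$

For $x$ close enough to $\bar x$, well posedness gives $\beta\langle r,y'\rangle\ge\beta^2/2$. Hence

$$\varphi_A(x)-v(A)\ge\frac{\beta^2}{16j}\langle s,x-\bar x\rangle^2. \tag{7.3}$$

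Apply this to each element of a basis $r_ks_k^t$ of $V$. If $\bar y\ne0$, the vectors $s_k$ with $\langle r_k,\bar y\rangle\ne0$ span $\mathbb R^n$. Otherwise some $d\ne0$ would be orthogonal to all of them, and $\bar yd^t$ would be orthogonal to $V$. Adding the corresponding inequalities (7.3) proves (a). Part (b) follows by symmetry.

*Step 3: the modulus of continuity.* We use a dyadic argument of the kind familiar from Zygmund's work [21]. Suppose that both growth conditions hold. For small $p,q$ put

$$\omega(p,q)=v(A,p,q)-v(A)-\langle p,\bar x\rangle-\langle q,\bar y\rangle .$$

This function is bounded near the origin. It is concave in $p$, by the primal formula for the value, and convex in $q$, by the dual formula. Since perturbed solutions stay near $(\bar x,\bar y)$, parts (a) and (b) give

$$|\omega(p,0)|\le\frac{|p|^2}{4\mu},\qquad|\omega(0,q)|\le\frac{|q|^2}{4\mu}.$$

A convex function $h$ on a ball centered at $0$ satisfies

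$$\tfrac32h(0)-\tfrac12h(-u)\le h(u/2)\le\tfrac12h(0)+\tfrac12h(u).$$

So, for a convex or concave $h$, the supremum of $|h|$ on the ball of half the radius is at most $\frac12\sup|h|+\frac32|h(0)|$.

Let $\Lambda(\rho)=\sup\{|\omega(p,q)|:|p|\le\rho,\ |q|\le\rho\}$. Applying the last observation first in $q$ and then in $p$ gives

$$\Lambda(\rho/2)\le\tfrac14\Lambda(\rho)+\frac{\rho^2}{2\mu}.$$

Thus $\Lambda(\rho)/\rho^2$ increases by at most $2/\mu$ when $\rho$ is halved. Since $\Lambda$ is monotone, $\Lambda(\rho)=O(\rho^2\log(1/\rho))$.

Let $(x,y)\in Z(A,p,q)$ with $|p|,|q|\le\rho$. Then $x-\bar x$ is a supergradient of $\omega(\cdot,q)$ at $p$, and $y-\bar y$ is a subgradient of $\omega(p,\cdot)$ at $q$. Both therefore have norm at most $2\Lambda(2\rho)/\rho$. This proves (7.1) for $H=0$. The general case follows from (2.4), because the solutions of nearby triples are bounded. □

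The assumption $\bar y\ne0$ in (a) is needed, as $f(x)=|x-x_0|^4$ and $g=0$ show. The next example shows that the logarithm in (7.1) cannot be replaced by a constant.

**Example 7.2.** Consider the Weierstrass function

$$w(\theta)=2+\sum_{k\ge1}2^{-k}\cos(2^k\theta)\in[1,3],$$

which has a finite derivative at no point [10]. Let $\theta\ne\theta'$ belong to $[0,1]$, put $h=|\theta'-\theta|$, and let $\bar w$ be the mean of $w$ between these points. Applying the trapezoid rule term by term gives

$$\Big|\bar w-\frac{w(\theta)+w(\theta')}2\Big|\le\sum_k\min\{2^kh^2,2^{1-k}\}=O(h).$$

Also $|w(\theta')-w(\theta)|\le\sum_k\min\{h,2^{1-k}\}=O(\sqrt h)$. So the arithmetic and geometric means of $w(\theta)$ and $w(\theta')$ differ by $O(h)$. Hence there is a constant $\kappa$ such that

$$e^{-\kappa h}\sqrt{w(\theta)w(\theta')}\le\bar w\le e^{\kappa h}\sqrt{w(\theta)w(\theta')}.$$

Put $\alpha(\theta)=\sqrt{w(\theta)}\,e^{-\kappa\theta}$, $\beta(\theta)=\sqrt{w(\theta)}\,e^{\kappa\theta}$ and $F(\theta)=\int_0^\theta w$. Using the left inequality for $\theta'>\theta$ and the right one for $\theta'<\theta$, we obtain

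$$F(\theta')\ge F(\theta)+\beta(\theta)\alpha(\theta')(\theta'-\theta). \tag{7.4}$$

Now let $m=1$, $n=2$, $V=\mathbb M$, $g=\iota_{\{0\}}$ and

$$f(x)=\max_{0\le\theta\le1}\{F(\theta)+\beta(\theta)(x_2-\theta x_1)\}.$$

By (7.4), at the point $x(\theta)=\alpha(\theta)(1,\theta)$ the maximum is attained at the index $\theta$. So $\beta(\theta)(-\theta,1)\in\partial f(x(\theta))$. By (2.1), the matrix $\lambda(-\theta,1)$, with $\lambda>0$ and $0<\theta<1$, has the solution $(x(\theta),\beta(\theta)/\lambda)$. Both components are nonzero.

These matrices form an open set, and almost all of them are well posed by Theorems 4.1 and 5.1. But $\alpha$ is nowhere differentiable. By Stepanov's theorem [8, 3.1.9], the estimate $\alpha(\theta')-\alpha(\theta)=O(|\theta'-\theta|)$ holds only for a null set of $\theta$. So a bound of the form $C\delta$ fails at almost every matrix in this open set.

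For conic programs, homogeneity supplies an extra parameter and excludes this behavior. The proof combines Robinson's normal map [16] with a Sard argument in the manner of Mignot [13].

**Theorem 7.3.** *Let the data be conic, with arbitrary closed convex cones $K,L$, and let $V=\mathbb M$. For almost every $A\in S$ with $\bar x\ne0$ and $\bar y\ne0$, estimate (7.1) holds with right-hand side $C\delta$.*

*Proof. Step 1.* Consider the matrices of value zero having a solution $(x,y)$ with $x\ne0$ and $y\ne0$. For any two of them, (2.3) gives $\langle A'-A,y(x')^t\rangle\ge0$. So they form a thin set, by Lemma 3.1. We may therefore assume that $\langle b,\bar y\rangle=v(A)\ne0$.

*Step 2.* Let $\Pi$ be the projection onto $L\times K^*$. For $u\in\mathbb R^{n+m}$ write $\Pi u=(x,y)$ and $\Pi u-u=(\xi,\sigma)$, and set

$$N_A(u)=(A^ty+\xi,\ Ax-\sigma).$$

By Moreau's decomposition, the solutions of the program with data $A,b',c'$ are exactly the points $\Pi u$ with $N_A(u)=(c',b')$.

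Fix indices $i,j$, and let $U$ be the open set of those $u$ for which $x_jy_i\langle b,y\rangle\ne0$. Let $u\in U$, and prescribe the submatrix $B$ of $A$ lying outside row $i$ and column $j$. Then

$$N_A(u)=(c,\tau b) \tag{7.5}$$

is a system of $m+n$ linear equations. Its unknowns are $\tau$ and the remaining $m+n-1$ entries of $A$.

This system is nonsingular. Indeed, the homogeneous system is

$$H^ty=0,\qquad Hx=\tau b, \tag{7.6}$$

with $H$ supported on row $i$ and column $j$. It gives $\tau\langle b,y\rangle=0$, so $\tau=0$. Since $x_j\ne0$, the matrix $H$ then vanishes outside row $i$. Since $y_i\ne0$, it follows that $H=0$.

Thus (7.5) defines a map $\Psi(u,B)=(A,\tau)$ from an open subset of $\mathbb R^{mn+1}$ into $\mathbb R^{mn+1}$. It is a smooth function of $(u,\Pi u,B)$, hence locally Lipschitz. By Rademacher's theorem and the area formula [8, 3.1.6 and 3.2.3], almost every $(A,\tau)$ has the following property for all $i,j$: at each of its preimages $(u,B)$, the map $\Pi$ is differentiable at $u$ and $D\Psi(u,B)$ is invertible. By Fubini's theorem we can fix $\tau>0$ such that this property holds for almost every $A$.

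*Step 3.* Take such an $A\in S$, with $\bar x\ne0$ and $\langle b,\bar y\rangle\ne0$. The program with data $A,\tau b,c$ has the solution $(\tau\bar x,\bar y)$. The corresponding point $u$ belongs to $U$ for some $i,j$, and $\Psi(u,B)=(A,\tau)$.

Suppose that $DN_A(u)\dot u=0$. Differentiating (7.5) along $\Psi$ shows that $D\Psi(u,B)(\dot u,0)$ solves (7.6). It is therefore zero, and so $\dot u=0$. Hence $DN_A(u)$ is invertible, and for some constant $C'$,

$$|u'-u|\le C'|N_A(u')-N_A(u)|\qquad\text{for }u'\text{ near }u.$$

If $(x,y)\in Z(A,p,q)$, then $(\tau x,y)=\Pi u'$ for a point $u'$ with $N_A(u')=(c+p,\tau(b+q))$. By well posedness, $u'\to u$ as $(p,q)\to0$. Consequently $|(x,y)-(\bar x,\bar y)|=O(|p|+|q|)$. Perturbations of $A$ are again handled by (2.4). □

## 8 Conclusions

When only the matrix varies, the sole obstacle to generic well posedness comes from solutions with $x=0$ or $y=0$, and (C) describes exactly when this obstacle is absent. Constraints that should not be perturbed can be placed in $f$ or $g$.

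For example, let $f$ be the indicator of a compact convex set and $g$ the support function of another. Then $\mathcal P_A$ is the bilinear zero-sum game on these two sets. If neither set contains the origin, then $\partial f(0)$ and $\operatorname{argmin}g$ are empty, so (C) holds. Hence both players have unique optimal strategies outside a thin set of payoff matrices, even if only Hankel perturbations of a given matrix are allowed. This extends the generic uniqueness in [2] from simplices to all such strategy sets.

Two questions remain open. First, a subspace that is not transitive, such as a sparsity pattern, may still work for particular data, and we have no criterion for that case. Second, Example 7.2 shows that some unbounded factor is needed in (7.1), but it does not show that $\log(1/\delta)$ is the smallest one valid almost everywhere.
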